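# The toll for crossing a discretized interior penalty in state constrained optimal control, and the quadrature that maximizes it

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An interior penalty equal to $(-g)^{-p}$, $p>1$, where $g<0$, and to zero elsewhere, enforces the state constraint $g\le0$ by itself, because reaching the boundary has infinite cost. We determine what remains of this property when the penalty integral, weighted by $\epsilon$, is evaluated with $N$ nodes. We consider one state constraint, bounded step controls, exact dynamics and global minimizers.

Suppose that the boundary can be crossed transversally in both directions at each of its points, and that a composite rule is used on a regularly graded mesh. If $\epsilon\to0$ and $\epsilon N^{p-1}$ converges, the minimum tends to the value of a problem without state constraint in which each crossing pays an explicit toll. This gives the exact threshold for feasibility.

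We prove that the factor contributed to the toll by the rule is at most Riemann's $\zeta(p)$, with equality only for equal spacing and equal weights. The upper bound extends to all convergent positive quadratures. On a scalar example, the best accuracy that a strictly feasible minimizer can have is of exact order $N^{-(p-1)/(p+1)}$, and the constant is found.

KEY WORDS: optimal control; state constraints; interior penalty; quadrature; Riesz polarization; polylogarithm

## 1. INTRODUCTION

This paper concerns the discretization of the interior penalty method of Malisani, Chaplais and Petit [1]. Their state penalty has an unusual feature: it is *zero* outside the admissible set. It nevertheless keeps trajectories inside, since its singularity is not integrable [1, Theorem 1]. The state constraint can therefore be deleted from the penalized problem [1, Corollary 1], which may then be passed to a direct method [1, Section 7].

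A direct method replaces the divergent integral by a finite sum. A trajectory can then buy its way out of the admissible set. How much does it pay, which problem is solved as a result, and which quadrature makes the price highest?

The convergence theory of interior methods in optimal control does not address these questions. The results of [1–4] concern exact integrals, and in [3, 4] the barrier is logarithmic and equals $+\infty$ outside. Discretized barriers are analysed in [5], where they are combined with a quadratic penalty. In [6], nonintegrable barriers are used for collision avoidance, and safety is obtained by adaptive subdivision. To our knowledge, neither the limit problem nor a necessary condition on the mesh has been given for the formulation of [1].

We obtain both. The limit is identified by matching lower and upper bounds, as for phase transitions [7], and the matching uses a device of Soner [8].

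The search for the best quadrature leads to a max-min problem for Riesz potentials, known as a polarization problem. For equal charges and an even kernel on the circle, the optimality of equal spacing was conjectured in [9] and proved in [10]. Prescribed unequal kernels are studied in [11]. Here the kernel is one-sided, and the charges are optimized together with their positions. For equal charges, the cycle lemma [12] would settle our problem. Free charges require a new argument, which rests on a sign property, in the spirit of Kaluza [13], of a quotient of polylogarithms.

Section 2 states the problem. Section 3 bounds the cost of crossing from above, and Section 4 identifies the limit for composite rules. Section 5 finds the best rule, and Section 6 treats arbitrary quadratures. Section 7 solves an example and draws practical rules, and Section 8 concludes. Two proofs are placed in appendices.

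## 2. NOTATIONS, PROBLEM STATEMENT AND OUTLINE OF THE RESULTS

Let $\mathcal U$ be the set of measurable controls $u:[0,T]\to\mathcal C$, and let
$$\dot x^u=f(x^u,u),\qquad x^u(0)=x_0,\qquad J(u)=\int_0^T\ell(x^u,u)\,dt .$$
A control is *feasible* if $g(x^u)\le0$ on $[0,T]$, and *strictly feasible* if $g(x^u)<0$ on $[0,T]$. The infimum of $J$ over feasible controls is $J^*$.

**Assumption 1 (Data).** The set $\mathcal C\subset\mathbb R^m$ is compact and convex, with nonempty interior. The maps $f$ and $g:\mathbb R^n\to\mathbb R$ are $C^1$, $|f(x,u)|\le D(1+|x|)$ for $u\in\mathcal C$, and $\ell$ is locally Lipschitz. A feasible control exists, and $g(x_0)<0$.

### 2.1. The discretized problem

Fix $p>1$. The state penalty is that of [1, (9)], with $n_g=p$:
$$\gamma(y)=(-y)^{-p}\quad(y<0),\qquad \gamma(y)=0\quad(y\ge0).$$
The control penalty $\psi:\mathcal C\to[0,\infty]$ is lower semicontinuous, and is finite and continuous in the interior. It may be the gauge penalty of [1], or zero.

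**Assumption 2 (Discretization).** The quadrature $\mu_N=\sum_kw_k\delta_{t_k}$ has positive weights and at most $N+1$ nodes in $[0,T]$. It converges weakly to Lebesgue measure. The set $\mathcal U_N\subset\mathcal U$ consists of the controls that are constant on the cells of a partition whose mesh tends to zero. The weights $\epsilon_N>0$ tend to zero.

Assumptions 1 and 2 hold throughout. We study
$$\min_{u\in\mathcal U_N}\Big[K_N(u)=J(u)+\epsilon_N\sum_kw_k\,\gamma\big(g(x^u(t_k))\big)+\epsilon_N\int_0^T\psi(u)\,dt\Big].\tag{1}$$
The function $K_N$ is lower semicontinuous on a compact set. We denote any global minimizer by $u_N$, and its trajectory by $x_N$.

**Definition 1 (Composite rule).** Fix $0\le c_1<\dots<c_r<1$, numbers $b_i>0$ of sum one, and a continuous positive probability density $\rho$ on $[0,T]$. For $N$ a multiple of $r$, cut $[0,T]$ into $N/r$ cells of equal $\rho$-mass. A cell $[a,a+l]$ carries the nodes $a+c_il$, with weights $b_il(1+o(1))$, uniformly over the cells. As an exception, $0$ and $T$ may carry any weights of order $O(1/N)$. The *constants of the rule* are
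$$Z_\pm=r^{1-p}\min_j\sum_{i=1}^rb_i\,\zeta\big(p,\langle\pm(c_j-c_i)\rangle\big).\tag{2}$$
Here $\zeta(p,y)=\sum_{k\ge0}(k+y)^{-p}$, and $\langle y\rangle\in(0,1]$ is the representative of $y$ modulo one.

The rectangle, midpoint and trapezoidal rules have $Z_\pm=\zeta(p)$. Simpson's rule has $Z_\pm=\zeta(p)(2+2^{1-p})/3$.

### 2.2. Crossings and tolls

**Definition 2 (Regular control).** A step control $u$ with values in $\operatorname{int}\mathcal C$ is *regular* if the following conditions hold.

1. The function $g(x^u)$ has finitely many zeros $0<\theta_1<\dots<\theta_L<T$, where $L=0$ is allowed.
2. The control is constant near each $\theta_j$, and the speed $\sigma_j=\frac{d}{dt}g(x^u)(\theta_j)$ is nonzero.
3. The map $v\mapsto(g(x^v(\theta_j)))_{j\le L}$ has a surjective derivative at $u$.

The sign $e_j$ of $\sigma_j$ is $+$ for odd $j$ (exits) and $-$ for even $j$ (entries). For a composite rule, the *toll* and the value of the *toll problem* are
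$$\mathcal T(u)=\sum_{j=1}^L Z_{e_j}\frac{\rho(\theta_j)^{p-1}}{|\sigma_j|^{p}},\qquad m(\tau)=\inf_{u\text{ regular}}\big[J(u)+\tau\,\mathcal T(u)\big].\tag{3}$$
Here $0\le\tau\le\infty$ and $\infty\cdot0=0$.

The next assumption is used only where it is mentioned.

**Assumption 3 (Two-sided crossing).** At every point of $\{g=0\}$, both speeds $s_\pm(x)=\max_{v\in\mathcal C}\big(\pm\nabla g(x)\cdot f(x,v)\big)$ are positive.

### 2.3. Outline of the results

Theorem 1 shows that (1) tends to (3), and gives the feasibility threshold. Theorem 2 shows that $Z_\pm\le\zeta(p)$. Theorem 3 shows that no quadrature with the same node density charges more than the trapezoidal rule.

## 3. CROSSING AT A PRESCRIBED TIME

The cost of a crossing is governed by the one-sided potentials
$$U_N^+(\theta)=\sum_{t_k<\theta}\frac{w_k}{(\theta-t_k)^p},\qquad U_N^-(\theta)=\sum_{t_k>\theta}\frac{w_k}{(t_k-\theta)^p}.$$
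A node located at $\theta$ does not contribute, in agreement with $\gamma(0)=0$.

**Proposition 1 (Upper bound).** Let $u$ be regular and $0<\eta<1$. There is $\beta_0>0$, depending only on $u$, $\eta$ and the problem, with the following property. For all large $N$ and all $\theta_j'$ with $|\theta_j'-\theta_j|\le\beta_0$,
$$\min K_N\le J(u)+\eta+\frac{\epsilon_N}{(1-\eta)^p}\sum_j\frac{U_N^{e_j}(\theta_j')}{|\sigma_j|^p}+O(\epsilon_N).\tag{4}$$

*Proof.* Choose disjoint closed intervals $I_j$ centered at $\theta_j$. Take them so short that $u$ is constant near $I_j$, and $e_j\frac d{dt}g(x^u)\ge(1-\eta/2)|\sigma_j|$ on $I_j$.

By condition 3 and the density of step functions in $L^1$, there are step functions $v_1,\dots,v_L$ such that
$$F(\xi)=\big(g(x^{u^\xi}(\theta_j))\big)_j,\qquad u^\xi=u+\sum_i\xi_iv_i,$$
has an invertible derivative at $\xi=0$. Thus $F$ has degree $\pm1$ on every small ball centered at $0$.

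Let $u_N^\xi\in\mathcal U_N$ be obtained by sampling $u^\xi$ at the midpoints of the control cells. It depends continuously on $\xi$, and tends to $u^\xi$ in $L^1$ uniformly in $\xi$. Fix a small enough ball. For $\xi$ in this ball and $N$ large:

- $u_N^\xi$ takes its values in a fixed compact subset of $\operatorname{int}\mathcal C$;
- $J(u_N^\xi)\le J(u)+\eta$;
- along its trajectory, $e_j\frac d{dt}g\ge(1-\eta)|\sigma_j|$ on $I_j$, and $|g|$ is bounded away from zero outside the $I_j$.

For $\beta_0$ small and $N$ large, the map $\xi\mapsto(g(x^{u_N^\xi}(\theta_j')))_j$ is uniformly close to $F$. It therefore has a zero. For this $\xi$, a node $t_k\in I_j$ either has $g\ge0$ and costs nothing, or has $-g\ge(1-\eta)|\sigma_j||t_k-\theta_j'|$. The latter nodes precede $\theta_j'$ at an exit and follow it at an entry. The other nodes and the control penalty contribute $O(\epsilon_N)$. ∎

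## 4. THE LIMIT PROBLEM FOR COMPOSITE RULES

In this section, $\mu_N$ is a composite rule.

### 4.1. Lower bound

**Proposition 2 (Potentials of a composite rule).**

(a) For each sign and each $\theta\in(0,T)$, there are nodes $\theta_N\to\theta$ such that $N^{1-p}U_N^\pm(\theta_N)\to Z_\pm\rho(\theta)^{p-1}$.

(b) For every $\eta>0$ there is $A>0$ such that, for large $N$ and all $\theta\in(A/N,T]$, the terms of $U_N^+(\theta)$ with $\theta-t_k\le A/N$ add up to at least $(1-\eta)Z_+\rho(\theta)^{p-1}N^{p-1}$. The symmetric statement holds for $U_N^-$.

*Proof.* Consider first the infinite periodic rule with cells of length $l$. Its potential $U^+$ decreases between consecutive nodes and is left-continuous. Its minimum is therefore reached at a node, and equals $Z_+(r/l)^{p-1}$. The tail of the series is uniformly small.

For the actual rule, take $l=r/(N\rho(\theta))$. Within a distance $\beta$ of $\theta$, weights and distances to nodes differ from the periodic ones by factors that tend to one as $N\to\infty$ and then $\beta\to0$. This is uniform in $\theta$. The nodes at a distance greater than $\beta$ contribute $O(\beta^{-p})=o(N^{p-1})$. Both statements follow, and $U^-$ is treated by reflection. ∎

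**Definition 3 (Itinerary).** An *$\alpha$-itinerary of length $L$* for $u\in\mathcal U$ is a list $0=\theta_0<\theta_1\le\dots\le\theta_L\le\theta_{L+1}=T$ such that
$$g(x^u(\theta_j))=0\quad(1\le j\le L),\qquad(-1)^jg(x^u)\le\alpha\ \text{ on }[\theta_j,\theta_{j+1}]\quad(0\le j\le L).$$
Under Assumption 3, and with $e_j=+$ for odd $j$ and $e_j=-$ for even $j$, its *price* is
$$S=\sum_{j=1}^LZ_{e_j}\rho(\theta_j)^{p-1}s_{e_j}(x^u(\theta_j))^{-p}.$$

Trajectories are uniformly bounded. Hence $S\ge c_0L$, with $c_0>0$ independent of $u$ and $\alpha$.

**Proposition 3 (Lower bound).** Let Assumption 3 hold and fix $0<\alpha<-g(x_0)$. Every $u\in\mathcal U$ has an $\alpha$-itinerary, of length zero only if $u$ is strictly feasible, such that
$$K_N(u)\ge J(u)+(1-o(1))\,\epsilon_NN^{p-1}S.\tag{5}$$
The term $o(1)$ is uniform in $u$.

*Proof.* Let $\Lambda$ be a Lipschitz constant for all the functions $g(x^u)$. Consider the connected components of $\{t:g(x^u(t))<0\}$ on which $g(x^u)$ reaches $-\alpha$. There are finitely many, and the first contains $0$. List their endpoints at which $g=0$, counting a common endpoint twice. This list is an $\alpha$-itinerary.

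Each listed endpoint borders an open window of length $\alpha/\Lambda$ inside its component, and these windows are disjoint. At a node of the window with $|t_k-\theta_j|\le A/N$,
$$0<-g(x^u(t_k))\le\big(s_{e_j}(x^u(\theta_j))+o(1)\big)|t_k-\theta_j|,$$
since $s_\pm$ is continuous. Apply Proposition 2(b) in each window and add. ∎

### 4.2. From itineraries to regular controls

**Proposition 4 (Regularization).** Let Assumption 3 hold.

(a) For every integer $R$ and every $\eta>0$, there is $\alpha>0$ with the following property. If $u\in\mathcal U$ has an $\alpha$-itinerary of length $L\le R$ and price $S$, then some regular control $v$ with at most $L$ crossings satisfies
$$J(v)\le J(u)+\eta,\qquad\mathcal T(v)\le S+\eta.$$

(b) The infimum of $J$ over regular controls equals $\inf_{\mathcal U}J$.

The proof is in Appendix A. Part (a) with $L=0$ gives $m(\tau)\le m(\infty)=J^*$. Part (b) gives $m(0)=\inf_{\mathcal U}J$.

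### 4.3. First main result

Define
$$\tau^*=\max\Big\{0,\ \sup_{u\text{ regular},\ L\ge1}\frac{J^*-J(u)}{\mathcal T(u)}\Big\}.\tag{6}$$
This number is finite, because $J$ is bounded and $\mathcal T\ge c_0$ when $L\ge1$. By Proposition 4(b), it is positive exactly when the constraint matters, that is, when $\inf_{\mathcal U}J<J^*$. Moreover, $m(\tau)=J^*$ if and only if $\tau\ge\tau^*$.

**Theorem 1 (Toll limit and feasibility threshold).** Let Assumption 3 hold, let $\mu_N$ be a composite rule, and suppose that $\epsilon_NN^{p-1}\to\tau\in[0,\infty]$. Then
$$\min K_N\longrightarrow m(\tau).$$

A. If $\tau>\tau^*$, then $u_N$ is strictly feasible for large $N$, between the nodes as well, and $J(u_N)\to J^*$.

B. If $\tau<\tau^*$, then $\limsup J(u_N)<J^*$ and $\liminf_N\max_tg(x_N(t))>0$.

*Proof.* Propositions 1 and 2(a) give $\limsup\min K_N\le m(\tau)\le J^*$. When $\tau=\infty$, only controls with $L=0$ are needed for this.

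If $\tau=0$, the matching lower bound is $K_N\ge\inf_{\mathcal U}J$. If $\tau=\infty$, then (5) forces $L=0$ for large $N$. Thus $u_N$ is strictly feasible and $J^*\le J(u_N)\le K_N(u_N)$, which proves both the limit and A.

Let $0<\tau<\infty$. By (5), for each $\alpha$ and all large $N$, the price $S_N$ and the length of the itinerary of $u_N$ are bounded by a number $R$ independent of $\alpha$. Given $\eta$, choose $\alpha$ by Proposition 4(a), and let $v_N$ be the resulting regular control. Then
$$K_N(u_N)\ge J(v_N)+\tau S_N-\eta-o(1),\qquad S_N\ge\mathcal T(v_N)-\eta.\tag{7}$$
Hence $\liminf\min K_N\ge m(\tau)-(1+\tau)\eta$, and the limit follows.

Suppose that $\tau>\tau^*$ and that infinitely many $u_N$ are not strictly feasible. For these, $S_N\ge c_0$. Since $J(v_N)+\tau^*\mathcal T(v_N)\ge J^*$, (7) gives
$$K_N(u_N)\ge J^*+(\tau-\tau^*)c_0-(1+\tau^*)\eta-o(1).$$
For small $\eta$ this contradicts the upper bound. So $u_N$ is strictly feasible for large $N$, and A follows as before.

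Finally, let $\tau<\tau^*$. Then $\limsup J(u_N)\le m(\tau)<J^*$. If the second assertion of B failed, then for every $\alpha$ infinitely many $u_N$ would have an $\alpha$-itinerary of length zero. Proposition 4(a) would then give a feasible control of cost below $J^*$, which is impossible. ∎

## 5. THE RULE WITH THE HIGHEST TOLL

By (6), larger constants $Z_\pm$ lower the threshold. We now maximize them over nodes and weights together.

### 5.1. A quotient of polylogarithms

With $\operatorname{Li}_s(z)=\sum_{k\ge1}k^{-s}z^k$, define
$$Q(z)=\sum_{i\ge0}q_iz^i=p\,z\,\frac{\zeta(p+1)-\operatorname{Li}_{p+1}(z)}{\operatorname{Li}_p(z)}.$$
Comparing coefficients gives $q_0=p\zeta(p+1)>0$ and
$$\sum_{i=0}^kq_i\,(k+1-i)^{-p}=-p\,k^{-p-1}\qquad(k\ge1).\tag{8}$$

**Proposition 5 (Signs of the coefficients).** One has $q_i>0$ for $i\ge2$. Moreover, $\sum q_i=0$ and $\sum iq_i=-p$, and both series converge absolutely.

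The proof is in Appendix B.

### 5.2. Reference nodes for given weights

**Proposition 6 (Reference nodes).** Let $(w_k)_{k\in\mathbb Z}$ be nonnegative and $r$-periodic, with mean one. There is an increasing sequence $(t_k^*)$ with $t^*_{k+r}=t_k^*+r$ such that, for every $j$,
$$\sum_{k<j}w_k\,(t_j^*-t_k^*)^{-p}\le\zeta(p).\tag{9}$$
If equality holds for some $j$, then all the weights and all the gaps $t^*_{k+1}-t_k^*$ equal one.

*Proof.* Put $\kappa_i=\sum_{l>i}q_l$ for $i\ge1$. By Proposition 5, $\kappa_i>0$ and $\sum_{i\ge1}\kappa_i=q_0-p<q_0$. By the contraction principle, the equation
$$q_0a_k=w_k+p-1+\sum_{i\ge1}\kappa_ia_{k-i}$$
has a positive $r$-periodic solution $(a_k)$. Averaging over a period shows that its mean is one. Define $t_k^*$ by $t^*_{k+1}-t_k^*=a_k$. Summation by parts turns the equation into
$$w_k=1-p+\sum_{i\ge0}q_i\,t^*_{k+1-i}.$$

Fix $j$. For $l\ge1$, write $t_j^*-t^*_{j-l}=l\,y_l$, and set $y_0=1$. Since $\sum q_i=0$,
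$$w_{j-l}=-(p-1)-\sum_{i\ge0}q_i\,(l-1+i)\,y_{l-1+i}.\tag{10}$$

Let $\phi(y)=(y^{1-p}-1)/(p-1)$. The weighted arithmetic-geometric mean inequality gives $(p-1)y'y^{-p}+y'^{\,1-p}\ge p\,y^{1-p}$. Equivalently,
$$y'y^{-p}\ge1+p\,\phi(y)-\phi(y')\qquad(y,y'>0),\tag{11}$$
with equality if and only if $y'=y$.

Multiply (10) by $y_l^{-p}$. Apply (11) with $y=y_l$, taking $y'=1$ in the first term and $y'=y_{l-1+i}$ in the others. The only negative coefficient is $q_1$, and for $i=1$ the inequality (11) is an equality. Set $h_k=k\,\phi(y_k)$, so that $h_0=0$. Using $\sum_iq_i(l-1+i)=-p$, we obtain
$$w_{j-l}\,y_l^{-p}\le1+p\,\frac{h_l}{l}+\sum_{i\ge0}q_i\,h_{l-1+i}.$$

The sequence $k(y_k-1)$ is periodic, so $(h_k)$ is bounded. We may therefore multiply by $l^{-p}$, sum over $l\ge1$, and rearrange:
$$\sum_{l\ge1}\frac{w_{j-l}}{(l\,y_l)^p}\le\zeta(p)+\sum_{k\ge1}h_k\Big[p\,k^{-p-1}+\sum_{i=0}^kq_i(k+1-i)^{-p}\Big].$$
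Each bracket vanishes by (8). This proves (9).

Equality requires equality in (11) with $y'=1$, hence $y_l=1$ for all $l$. Then (10) gives $w_k=1$ for all $k$. ∎

### 5.3. Second main result

**Theorem 2 (Optimality of equal spacing and equal weights).** Let $p>1$. Let $(t_k)_{k\in\mathbb Z}$ be increasing with $t_{k+r}=t_k+r$, and let $(w_k)$ be nonnegative and $r$-periodic with mean one. Then
$$\min_j\sum_{k<j}\frac{w_k}{(t_j-t_k)^p}\le\zeta(p),$$
with equality if and only if all gaps and all weights equal one. Consequently, every composite rule has $Z_\pm\le\zeta(p)$. Each equality holds only if the $c_i$ are equally spaced modulo one and $b_i=1/r$.

*Proof.* Take $(t_k^*)$ from Proposition 6, and let $j$ maximize the periodic sequence $t_j-t_j^*$. Then $t_j-t_k\ge t_j^*-t_k^*$ for all $k<j$, and (9) gives the inequality.

If equality holds, the weights and the reference gaps equal one by Proposition 6. Then $t_j-t_k=j-k$ for all $k<j$. The converse is immediate.

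For a composite rule, apply the result to the nodes $r(k+c_i)$ with weights $rb_i$, and to their reflection. ∎

## 6. ARBITRARY QUADRATURES

We now require only Assumptions 1 and 2. In particular, the constraint may be of any order.

**Proposition 7 (A cheap crossing time in every interval).** Suppose that $[a,b]\subset[0,T]$ contains at most $M$ nodes, of total weight at most $W$. For $0<\eta<1$ and each sign, there is $\theta\in[a,b]$ with
$$U_N^\pm(\theta)\le\frac{\zeta(p)\,WM^{p-1}}{(1-\eta)^p(b-a)^p}+\frac{\mu_N([0,T])}{\eta^p(b-a)^p}.\tag{12}$$

*Proof.* By reflection, it suffices to treat $U_N^+$. If $[a,b)$ contains no node, take $\theta=b$. Otherwise, decreasing $M$ and $W$ if necessary, let $t_0<\dots<t_{M-1}$ be its nodes and $W$ their total weight. Put $t_M=b$.

Apply Proposition 6 to the periodic extension of the weights $Mw_k/W$, and rescale. This gives points $a=\tilde t_0<\dots<\tilde t_M=b$ such that
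$$\sum_{0\le k<j}w_k(\tilde t_j-\tilde t_k)^{-p}\le\zeta(p)WM^{p-1}(b-a)^{-p}\qquad(0\le j\le M).$$
Let $j$ maximize $t_j-a-(1-\eta)(\tilde t_j-a)$. Comparison with the index $M$ gives $t_j-a\ge\eta(b-a)$. Comparison with $k<j$ gives $t_j-t_k\ge(1-\eta)(\tilde t_j-\tilde t_k)$. Take $\theta=t_j$. The second inequality bounds the contribution of the nodes in $[a,\theta)$, and the first bounds that of the nodes before $a$. ∎

### 6.1. Third main result

**Theorem 3 (Bound for all quadratures).**

A. Suppose that some regular control has cost below $J^*$. There is $c>0$, depending only on the problem and on $p$, such that $u_N$ is infeasible for all large $N$ whenever $\limsup\epsilon_NN^{p-1}<c$.

B. Suppose that $\epsilon_NN^{p-1}\to\tau<\infty$ and that $N^{-1}\sum_k\delta_{t_k}$ converges weakly to a measure $\nu$. Put
$$\rho(t)=\liminf_{\beta\downarrow0}\frac{\nu([t-\beta,t+\beta])}{2\beta}.$$
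For every regular $u$ such that all $\rho(\theta_j)$ are finite,
$$\limsup\min K_N\le J(u)+\tau\,\zeta(p)\sum_j\frac{\rho(\theta_j)^{p-1}}{|\sigma_j|^p}.\tag{13}$$

*Proof.* Let $u$ be regular. Fix $\eta$, and take $\beta_j\le\beta_0$, with $\beta_0$ from Proposition 1. Apply (12) to $[\theta_j-\beta_j,\theta_j+\beta_j]$, and insert the resulting times in (4). The weight of this interval tends to $2\beta_j$, and the last term of (12) stays bounded.

For A, choose $u$ and $\eta$ with $J(u)+\eta<J^*$, and use $M=N+1$ and $\beta_j=\beta_0$. This gives
$$\min K_N\le J(u)+\eta+C\epsilon_NN^{p-1}+o(1),$$
with $C$ independent of the discretization. For $c$ small enough, $J(u_N)<J^*$ follows, so $u_N$ is infeasible.

For B, the number $M$ of nodes in the interval satisfies $\limsup M/N\le\nu([\theta_j-\beta_j,\theta_j+\beta_j])$. Let $N\to\infty$. Then let each $\beta_j\to0$ along a sequence realizing the lower limit, and finally let $\eta\to0$. ∎

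Suppose that Assumption 3 holds and that $\nu$ has a continuous positive probability density. By Theorem 1, the infimum of the right-hand side of (13) is the limit of $\min K_N$ for the trapezoidal rule with this density. Hence no quadrature with the same node density keeps the minimizers feasible when $\tau$ is below the trapezoidal threshold.

## 7. ILLUSTRATION: THE BEST ATTAINABLE ACCURACY

### 7.1. A scalar problem

Consider
$$\min\int_0^2x\,dt,\qquad\dot x=u\in[-1,1],\qquad x(0)=1,\qquad x\ge0,\tag{14}$$
with $g=-x$ and $\psi=0$. The solution is $x^*(t)=\max(1-t,0)$, with $J^*=1/2$, and Assumption 3 holds.

A regular control whose first exit occurs at $\theta$ has $1<\theta<2$ and $J\ge\frac12-\frac12(2-\theta)^2$. For each such $\theta$, this bound is approached by controls with a single crossing, at $\theta$, whose speed tends to one. Thus a composite rule has
$$\tau^*=\sup_{1<\theta<2}\frac{(2-\theta)^2}{2Z_+\rho(\theta)^{p-1}}.\tag{15}$$

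**Corollary 1 (Exact order and constant).** Put
$$\tau_0=\frac1{2\zeta(p)}\Big(\frac{p-1}{p+1}\Big)^{p-1}.$$
For every discretization of (14) that satisfies Assumption 2 and whose minimizers are strictly feasible for large $N$,
$$\liminf_{N\to\infty}N^{\frac{p-1}{p+1}}\,\|x_N-x^*\|_\infty\ge(p\,\tau_0)^{\frac1{p+1}}.\tag{16}$$
Trapezoidal rules on graded meshes approach this constant arbitrarily closely.

*Proof.* Passing to subsequences, we may assume that $\epsilon_NN^{p-1}\to\tau$ and that the node distributions converge. If $\tau<\infty$, then (13) and $\min K_N\ge1/2$ give
$$2\tau\zeta(p)\rho(\theta)^{p-1}\ge(2-\theta)^2\quad\text{for almost every }\theta\in(1,2).$$
Raise this to the power $1/(p-1)$ and integrate. Since $\int\rho\le1$, we obtain $\tau\ge\tau_0$.

Put $d_N=\|x_N-x^*\|_\infty$. We may assume that $d_N\to0$. Fix $0<c<1$, and let $\bar x_N$ interpolate $\max(1-t,c)$ linearly on the control partition. The derivative of $K_N$ at $x_N$ in the direction $\bar x_N-x_N$ is nonnegative, so
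$$p\,\epsilon_N\int x_N^{-p-1}(\bar x_N-x_N)\,d\mu_N\le\int_0^2(\bar x_N-x_N)\,dt\longrightarrow c+\frac{c^2}2.$$
The integrand on the left is negative only where $x_N\ge c$, and these nodes contribute $O(\epsilon_N)$. The nodes in $[1,2]$ contribute at least $p\epsilon_Nd_N^{-p-1}(c-d_N)(1-o(1))$. Letting $N\to\infty$ and then $c\to0$ gives $\liminf d_N^{p+1}/(p\epsilon_N)\ge1$. This proves (16).

Conversely, let $\tau>\tau_0$ and $\epsilon_N=\tau N^{1-p}$. The density equal to $\frac{p+1}{p-1}(2-\theta)^{2/(p-1)}$ on $[1,2]$, and to zero elsewhere, gives the value $\tau_0$ in (15) when $Z_+=\zeta(p)$. Hence some continuous positive density gives $\tau^*<\tau$. Use the trapezoidal rule and the controls on the corresponding mesh.

By Theorem 1, $u_N$ is strictly feasible for large $N$. On strictly feasible controls,
$$K_N=\sum_kw_k\big(x(t_k)+\epsilon_Nx(t_k)^{-p}\big),\qquad x(t_k)\ge1-t_k.$$
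Minimizing term by term gives the admissible trajectory with nodal values $x_N(t_k)=\max\big(1-t_k,(p\epsilon_N)^{1/(p+1)}\big)$. Therefore $d_N=(p\epsilon_N)^{1/(p+1)}+O(1/N)$. ∎

### 7.2. Practical rules

The following rules apply when (1) is minimized globally, in the setting of Theorem 1.

1. Keep $\epsilon N^{p-1}$ above $\tau^*$. A sufficient bound comes from $\tau^*\le(J^*-\inf_{\mathcal U}J)\,\bar s^{\,p}/(Z_+\min\rho^{p-1})$, where $\bar s$ bounds the exit speed.
2. Do not rely on resolving the gap between the trajectory and the constraint. In (14), a uniform mesh resolves this gap once $\epsilon\gg N^{-p-1}$, whereas feasibility requires $\epsilon$ of order at least $N^{1-p}$.
3. Do not expect a rule of higher order to help. For a given node density, the trapezoidal rule has the lowest threshold.
4. Avoid $p$ close to one. For $p=1.1$, the value used in the example of [1], the exponent in (16) is $1/21$.

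## 8. CONCLUSION

After discretization, the interior penalty of [1] acts as a toll at the boundary. Under two-sided crossing and for composite rules, we have identified the limit problem and the exact threshold for feasibility. We have also shown that, for a given node density, no choice of nodes and positive weights produces a higher toll than the trapezoidal rule.

These results leave the continuous-time theorems of [1] intact. They do not bear on the Goddard computation there, which follows a branch of stationary points from an interior guess. They measure the cost of deleting the constraint from the discrete problem. Setting the penalty to $+\infty$ outside, as in [3, 4], excludes violation at the nodes, but makes that problem constrained again.

For constraints of higher order we have proved only upper bounds on the limit. Matching lower bounds, and the treatment of several constraints meeting at a corner, remain open.

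## APPENDIX A: PROOF OF PROPOSITION 4

All the trajectories below stay in a fixed compact ball. By Assumption 3, there are $c,r_0>0$ such that $s_\pm(\xi)\ge4c$ at each point $\xi$ of this ball with $|g(\xi)|\le r_0$. At such a point, choose $u_\xi\in\mathcal C$ with $\nabla g(\xi)\cdot f(\xi,u_\xi)\le-4c$.

### A.1. Following an arc

We claim that for every $\eta'>0$ there is $\alpha'>0$ with the following property. Let $x$ be a trajectory on $[a,b]\subset[0,T]$ with $g(x)\le\alpha'$. Let $z$ satisfy $|z-x(a)|\le\alpha'$ and $g(z)<0$. Then there is a step control with interior values, of duration between $b-a$ and $b-a+\eta'$, whose trajectory from $z$:

- stays in $\{g<0\}$;
- ends within $\eta'$ of $x(b)$;
- has a cost within $\eta'$ of that of $x$.

First suppose that $b-a\le\lambda$, where $\lambda$ is a small constant depending only on the data. If $g(x(a))<-r_0$, use the control of $x$.

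Otherwise, put $\xi=x(a)$. Following [8], apply $u_\xi$ for a time $\delta$, and then the control of $x$. Parametrize the new trajectory $y$ by $[a-\delta,b]$. On $[a-\delta,a]$, the function $g(y)$ decreases. On $[a,b]$, Gronwall's inequality gives
$$|y(t)-x(t)-\delta f(\xi,u_\xi)|\le C(\alpha'+\delta^2+\delta\lambda).$$
By the mean value theorem and the uniform continuity of $\nabla g$,
$$g(y(t))\le\alpha'-3c\delta+C(\alpha'+\delta^2+\delta\lambda).$$
This is negative once $\lambda$ is fixed small, $\delta$ is small, and $\alpha'$ is small relative to $\delta$. The errors in the endpoint and in the cost are $O(\delta+\alpha')$.

A general arc is the union of at most $\lceil T/\lambda\rceil$ short arcs. Choose their tolerances successively, from the last to the first. Finally, the strict inequality survives small $L^1$ perturbations, so we may replace the control by a step control with interior values. This proves the claim. It also holds with $-g$ in place of $g$.

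### A.2. Crossing

Let $g(\xi)=0$ and $0<\eta<c$, and put $H(v)=\nabla g(\xi)\cdot f(\xi,v)$. Join an interior point of $\mathcal C$ where $H<0$ to one where $H>s_+(\xi)-\eta$. Apply the mean value theorem on the final part of this segment, after the last point where $H=s_+(\xi)-2\eta$. This gives an interior point $v$ with
$$H(v)\ge s_+(\xi)-2\eta,\qquad|\nabla H(v)|\ge\eta/\operatorname{diam}\mathcal C.$$
On a ball around $\xi$ whose radius depends only on $\eta$, the speed under $v$ remains at least $s_+(\xi)-3\eta>0$, and its gradient with respect to the control remains nonzero.

Start from a point $z$ with $g(z)<0$ and $|z-\xi|\le\alpha'$, where $\alpha'$ is small. The constant control $v$ crosses $\{g=0\}$ exactly once, and reaches $\{g>0\}$ within a time $O(\alpha')$. Entries are constructed in the same way.

### A.3. Proof of (a)

Fix the accuracy of the speeds in A.2. Alternate A.1 and A.2 along the itinerary. There are at most $2R+1$ operations, so their tolerances can again be chosen from the last to the first. The resulting $\alpha$ depends only on $R$ and on the required accuracy.

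Restrict the control to $[0,T]$. Crossings delayed beyond $T$ disappear. A crossing exactly at $T$ is removed by slightly slowing down the last step. The cost and the crossing times are as close as desired to those of the itinerary, and the speeds are as close as desired to $s_{e_j}(x^u(\theta_j))$. The two inequalities follow.

It remains to check condition 3 of Definition 2. Vary the control on a very short interval ending at the $j$th crossing, in the direction of the nonzero gradient from A.2. The derivative of $g$ at that crossing time is nonzero, and its derivative at earlier crossing times is zero. These variations give an invertible triangular matrix.

### A.4. Proof of (b)

Start from a nearly optimal step control for $\inf_{\mathcal U}J$. Cut it into constant pieces of length at most $\lambda$, and treat them in order. A piece starting at a point $\xi$ with $|g(\xi)|>r_0$ does not meet $\{g=0\}$. Before any other piece, insert the control $u_\xi$ for a short time $\delta$.

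Let $G(t,\delta)$ be the value of $g$ at time $t$ of the piece. This function is $C^1$, and $\partial_\delta G<0$ when $\lambda$ and $\delta$ are small. Its zero set is therefore locally the graph of a $C^1$ function $\delta=\chi(t)$. By Sard's theorem, for almost every small $\delta$, the zeros of $G(\cdot,\delta)$ are simple and avoid the ends of the piece. On the inserted arc, $g$ is strictly monotone.

We thus obtain a control with arbitrarily close cost and finitely many zeros of $g$, all of them simple. It has a $0$-itinerary of finite length, and (a) applies. ∎

## APPENDIX B: PROOF OF PROPOSITION 5

In this appendix, $\Gamma$ is Euler's function. For $s>1$, the formula
$$\operatorname{Li}_s(z)=\frac1{\Gamma(s)}\int_0^\infty\frac{z\,\lambda^{s-1}}{e^\lambda-z}\,d\lambda\tag{17}$$
extends the polylogarithm to $\mathbb C\setminus[1,\infty)$. By the Plemelj formulas, it extends continuously to each side of the cut, including $z=1$. On the upper side,
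$$\operatorname{Im}\operatorname{Li}_s(e^y+\mathrm i0)=\pi y^{s-1}/\Gamma(s)>0\qquad(y>0).$$

The function $\operatorname{Li}_p(z)/z$ is positive on $(-\infty,1]$. It has positive imaginary part in the upper half-plane and on the upper side of $(1,\infty)$. By conjugation, it has no zero in the cut plane or on its boundary. So $Q$ is holomorphic in the cut plane and continuous up to the cut.

To estimate $Q$ at infinity, let $z=e^{y+\mathrm i\vartheta}$ with $0\le\vartheta\le\pi$ and $y$ large. Indent the path in (17) along the lower unit half-circle centered at $y$. On this path,
$$\frac{z}{e^\lambda-z}=-\mathbf 1_{\{\operatorname{Re}\lambda<y\}}+O\big(e^{-|\operatorname{Re}\lambda-y|}\big).$$
Hence $\operatorname{Li}_s(z)=-y^s/\Gamma(s+1)+O(y^{s-1})$, uniformly in $\vartheta$, and $Q(z)=O(|z|\log|z|)$. Cauchy's formula on a keyhole contour now gives
$$q_k=\frac1\pi\int_1^\infty\operatorname{Im}Q(x+\mathrm i0)\,x^{-k-1}\,dx\qquad(k\ge2).\tag{18}$$

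Let $B(\lambda)=\lambda/(e^\lambda-1)$. This function is analytic near the real axis and strictly decreasing on it. For $0<\operatorname{Im}y<\pi$, (17) gives
$$p\big(\operatorname{Li}_{p+1}(e^y)-\zeta(p+1)\big)-y\operatorname{Li}_p(e^y)=\frac1{\Gamma(p)}\int_0^\infty\lambda^{p-1}\big[B(\lambda-y)-B(\lambda)\big]d\lambda .$$
Denote the right-hand side by $E(y)$. It extends continuously to real $y>0$, where it is real and positive. Since
$$Q(e^y)=-e^y\Big(y+\frac{E(y)}{\operatorname{Li}_p(e^y)}\Big),$$
we obtain, on the upper side of the cut,
$$\operatorname{Im}Q(e^y)=e^yE(y)\,\frac{\operatorname{Im}\operatorname{Li}_p(e^y)}{|\operatorname{Li}_p(e^y)|^2}>0.$$
By (18), $q_k>0$ for $k\ge2$.

Finally, $\operatorname{Li}_{p+1}'(1^-)=\zeta(p)=\operatorname{Li}_p(1)$, so $Q(z)/(1-z)\to p$ as $z\uparrow1$. Monotone convergence first gives $\sum q_k=0$. It follows that
$$\frac{Q(z)}{1-z}=-\sum_{k\ge1}q_k(1+z+\dots+z^{k-1}).$$
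A second use of monotone convergence gives $\sum kq_k=-p$. ∎
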